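# Stable Minimum-Entropy Codes for Rare, Independent, Graded Sources Are Nearly Superimposed Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study sparse codes for data that mix independent, very rarely active sources through an unknown nonlinear map. The code may differ from the sources in both dimension and sparsity. We assume that mixing and coding are Lipschitz in both directions up to a small mean square error, that all activation rates lie within fixed powers of one another, and that the source amplitudes share a law of finite variance whose support is an interval reaching zero. We prove that if the description length of the code is nearly minimal, then its activation pattern is a fixed 0/1 linear image of the source pattern, up to a small fraction of errors. The tolerances do not depend on any dimension. For equally likely sources it follows that the counting bound relating sparsity to dimension can be approached with bounded distortion only at integer multiples of the true sparsity, and every positive integer occurs. For bounded amplitudes, the interval condition is necessary.

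**Index Terms**

identifiability, sparse coding, nonlinear source separation, autoencoders, minimum entropy coding, superimposed codes, noise stability

## I. INTRODUCTION

A recurring hope in the study of representations is that the most economical code for a signal must be built from the causes of that signal. For linear mixtures of $k$ out of $m$ sources, and linear codes with the same $k$ and $m$, this is a theorem [1]–[3], and Garfinkle and Hillar [4] showed that it survives noise. A learner, however, knows neither $k$ nor $m$, and neither the world nor the learner need be linear. We ask what economy forces when these assumptions are removed.

Let $\mu$ be a probability law on $(0,\infty)$ with $\int t^2\,d\mu\le1$. The *sources* $\mathbf a\in\mathbb R_+^m$ have independent entries: $a_j$ is drawn from $\mu$ with probability $p_j$ and is zero otherwise. Their mean sparsity is $k=\sum_jp_j$. We call $\mu$ *graded* if its support is an interval with left endpoint $0$. The data $\mathbf y\in\mathbb R^n$ are any random vector defined jointly with $\mathbf a$.

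**Definition 1.** *A random vector $\mathbf b\in\mathbb R_+^{m'}$ is an $(L,\eta)$-code for $\mathbf y$ if there are $L$-Lipschitz maps $e:\mathbb R^n\to\mathbb R^{m'}$ and $d:\mathbb R^{m'}\to\mathbb R^n$ with*

$$\mathbb E\|e(\mathbf y)-\mathbf b\|_2^2\le\eta k,\qquad \mathbb E\|d(\mathbf b)-\mathbf y\|_2^2\le\eta k. \tag{1}$$

This is an average-case form of the stable encoder–decoder pairs of [5]. Our only assumption on the mixing is that $\mathbf a$ is itself a code for $\mathbf y$. For large $k$ this includes overcomplete models $\mathbf y=A\mathbf a+\text{noise}$ with small noise and $A$ bi-Lipschitz on $2k$-sparse vectors, since Kirszbraun's theorem extends $A$ and its inverse from those vectors.

We call the coordinates of $\mathbf b$ *units*. Given rates $q_1,\dots,q_{m'}\in(0,1)$, the *description length* of $\mathbf b$ is the weighted $\ell_0$ norm

$$\|\mathbf b\|_q:=\sum_{u:\,b_u\ne0}\log(1/q_u). \tag{2}$$

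With $q_u=k/m'$, minimizing (2) is ordinary sparse coding. With $q_u=\Pr(b_u\neq0)$, it is to leading order the minimum entropy coding of Barlow, Kaushal and Mitchison [6]. The sources themselves achieve the mean length $\mathcal H:=\sum_jp_j\log(1/p_j)$.

**Problem 1.** *Which codes for $\mathbf y$ have mean description length close to $\mathcal H$?*

For linear dictionaries satisfying a lower restricted isometry property, Peng, Kleinberg and Garg [7] showed that representing rich data exactly with fewer than $m$ atoms requires sparsity at least $2k$. Approximate uniqueness for autoencoders with linear decoders is studied in [8]. Nonlinear mixtures are unidentifiable in general [9], and positive results without side information restrict the mixing, for instance to have a sparse Jacobian [10], to be analytic [11], or to be nearly isometric [12]. Xu et al. [13] identify sources by minimizing mean sparsity under exact reconstruction. They treat linear mixing, and piecewise linear mixing of Gaussian sources with known grouping, and show that amplitudes cannot be identified in general. We therefore ask only about activation patterns. Write $\mathbb 1(\mathbf x)$ for the 0/1 indicator vector of the support of $\mathbf x$.

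**Theorem 1.** *Given a graded $\mu$, $L\ge2$ and $\varepsilon\in(0,1)$, there is $\eta>0$ with the following property. Let $p\le e^{-1/\eta}$, and suppose that*

$$p^L\le p_j\le p,\qquad p^L\le q_u\le p,\qquad \textstyle\sum_uq_u\le Lk. \tag{3}$$

*If $\mathbf a$ and $\mathbf b$ are $(L,\eta)$-codes for the same data and $\mathbb E\|\mathbf b\|_q\le(1+\eta)\mathcal H$, then there is a matrix $\Gamma\in\{0,1\}^{m'\times m}$ such that*

$$\mathbb E\|\mathbb 1(\mathbf b)-\Gamma\,\mathbb 1(\mathbf a)\|_1\le\varepsilon k, \tag{4}$$

$$\sum_jp_j\Big|\log p_j-\sum_u\Gamma_{uj}\log q_u\Big|\le\varepsilon k\log(1/p). \tag{5}$$

*If $\mu$ is uniform, exponential or half-normal, one may take $\eta=(\varepsilon/L)^{C}$, where $C$ depends only on $\mu$.*

Thus each source $j$ has a fixed *address*, the set of units in column $\Gamma_j$, and the code turns on the addresses of the active sources. This is a superimposed code in the sense of Kautz and Singleton [14]. Units that respond to conjunctions of sources, or whose meaning depends on context, carry only a small share of the activity. By (5), the rates in a typical address multiply to the rate of its source, on a logarithmic scale. The proof also shows that no such code has mean length below $(1-\varepsilon)\mathcal H$, so the hypothesis on $\mathbf b$ is one of near optimality.

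The distortion $L$ may be any constant. The noise may be adversarial, and both it and the surplus length may be a fixed fraction of the total. The price is that $p$ must be very small, so the theorem is best read as a statement about the limit $k/m\to0$. Table I lists the consequences for equally likely sources.

| Amplitudes | Code | Conclusion |
|---|---|---|
| graded | sparsity about $ck$, dimension $k(m/k)^{1/c}$ | $c$ is nearly an integer, and typical addresses have that size (Cor. 2) |
| graded | sparsity about $k$, dimension $m$, no overused unit | supports agree up to a permutation (Cor. 3) |
| any | $c$ a positive integer | codes as in the first row exist (Thm. 2a) |
| bounded, not graded | same law as $\mathbf a$, no noise | (4) can fail for every $\Gamma$ (Thm. 2b) |

TABLE I. STABLE CODES FOR EQUALLY LIKELY SOURCES AS $k/m\to0$.

**Remark 1.** *Signed codes and symmetric signed sources, such as Bernoulli–Gaussian ones, are handled by splitting each coordinate into its positive and negative parts. The two parts of source $j$ can be coupled to independent sources so that they differ with probability of order $p_j^2$. The resulting error, of order $pk$, is absorbed by $\eta$.*

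Since $\mathbf b$ may have several times more active entries than $\mathbf a$, we cannot match subspaces of equal dimension as in [3], [4]. We use entropy instead to show that an optimal code has almost no faint units that can be predicted from its other units. This limits how fast the active set can change, which forces it to have Fourier degree nearly one. The last step is an argument of Friedgut–Kalai–Naor type [15]; the corresponding fact for a single sparse Boolean function is due to Filmus [16].

Section II states the main lemma and derives Theorem 1. Section III treats equally likely sources, and Section IV is a discussion. The appendices contain the entropy estimates, the constructions and the calculation of $\eta$.

## II. STRUCTURE THEOREM

Throughout this section and Appendix A we assume the hypotheses of Theorem 1, with $\eta\le1$. We write $[m]=\{1,\dots,m\}$, and $O(X)$ for a quantity bounded in absolute value by $L^CX$ with $C$ an absolute constant. "For small $\eta$" means small in terms of $\mu$, $L$ and the parameters already chosen. Let $S$ and $W$ be the supports of $\mathbf a$ and $\mathbf b$, and put

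$$\ell_j=\frac{\log p_j}{\log p},\qquad w_u=\frac{\log q_u}{\log p},\qquad K=\sum_jp_j\ell_j,\qquad \Delta=\eta^{1/4}+\mu\big((0,\eta^{1/8}]\big).$$

The weights $\ell_j$ and $w_u$ lie in $[1,L]$, and we extend them additively to sets. The hypothesis on $\mathbf b$ reads $\mathbb E\,w(W)\le(1+\eta)K$, so $\mathbb E|W|\le2Lk$. Note that $\Delta\to0$ as $\eta\to0$.

Let $H$ denote Shannon entropy divided by $\log(1/p)$, and recall that $\log(1/p)\ge1/\eta$. For random sets $U\subseteq[m']$ and $V\subseteq[m]$, and a fixed $J\subseteq[m]$,

$$H(U)\le\mathbb E\,w(U)+L\eta k,\qquad H(V)\le\mathbb E\,\ell(V)+\eta k,\qquad H(S\cap J)\ge\sum_{j\in J}p_j\ell_j. \tag{6}$$

The first bound is Gibbs' inequality for the reference law $U\mapsto\prod_{u\in U}q_u/\prod_u(1+q_u)$. The second is proved likewise, and the third follows from independence. Also, given a random set $V$, a labelling of $V$ by $r$ symbols has conditional entropy at most $\eta\,\mathbb E|V|\log r$. In particular, a subset of $V$ has conditional entropy at most $\eta\,\mathbb E|V|$.

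An idealized case suggests why the theorem should hold. Suppose $\mathbf b$ is a continuous function of $\mathbf a$ and $w(W)=\ell(S)$ on every input. Fix $S$ and vary the amplitudes. An active unit stays active under small changes, and no unit can be added without raising the length, so $W$ depends on $S$ alone. Letting all amplitudes but $a_j$ tend to zero shows that $W$ contains the units that code source $j$ on its own.

That argument is unavailable here. The code has $\eta k$ spare units, and for large $k$ the inputs with one active source are far too rare for (1) to constrain them. We may only move among typical inputs. Call a pair $(\mathbf a^*,\mathbf b^*)$ with the law of $(\mathbf a,\mathbf b)$ a *copy*, and decorate its supports in the same way.

**Lemma 1 (Main Lemma).** *Let $(\mathbf a^*,\mathbf b^*)$ and $(\mathbf a^{**},\mathbf b^{**})$ be copies on one probability space. Let $R\subseteq S^*$ be a random set with a labelling $\lambda$ by at most $1/\eta$ symbols. Let $P\subseteq[m']$ be a function of $(R,\lambda,Z)$, where $Z$ is independent of $\mathbf a^*$, and suppose $\mathbb E|P|\le2Lk$. Then for $0<\delta\le1/2$ and $\sigma\ge\eta^{1/8}$,*

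$$\mathbb E\,w\big((P\cap W^*)\setminus W^{**}\big)\le(1+2\delta)\,\mathbb E\,\ell\big(\{j\in R:a_j^*\le\sigma\}\big)+O\Big(\frac{\mathbb E\|\mathbf a^*-\mathbf a^{**}\|_2^2}{\delta\sigma^2}+\frac{\Delta k}{\delta}\Big). \tag{7}$$

In words, if a pool $P$ of units can be computed from some marked sources $R$, then a small step turns off little more weight in the pool than the weight of the faint marked sources. We also need three simpler facts.

**Lemma 2.**

(a) *$H(S\mid W)=O(\Delta k)$ and $\mathbb E\,w(W)=K+O(\Delta k)$.*

(b) *$\sum_u\Pr(u\in W)^2=O(\Delta k)$.*

(c) *For each $\delta\in(0,1/2]$ there is $\tau=\tau(\delta,\mu)>0$ such that, for small $\eta$, any two copies with $\mathbb E\|\mathbf a^*-\mathbf a^{**}\|_2^2\le\tau k$ satisfy $\mathbb E\,w(W^*\setminus W^{**})=O(\delta k)$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 1.* Let $Q$ be the quantile function of $\mu$ on $(0,1)$. Since $\mu$ is graded, $Q$ is positive, continuous and nondecreasing, with $Q(0+)=0$. Set $Q=0$ on $[1,\infty)$. We may write $a_j=Q(\omega_j)$, where the $\omega_j$ are independent and uniform on $(0,1/p_j)$. Every vector with the law of $\omega$ gives a copy: apply $Q$, then draw the code from the conditional law of $\mathbf b$ given $\mathbf a$, using fresh randomness.

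Give $\mathbb R^{m'}$ the inner product $\langle x,x'\rangle_w=\sum_uw_ux_ux'_u$. Put $F=\mathbb 1(\mathbf b)$ and $g(S)=\mathbb E[F\mid S]$, and define $\beta$ by $\beta k=\mathbb E\|F-g(S)\|_w^2$.

**Step 1: amplitudes hardly affect the active set.** We show that for every $\delta\in(0,1/2]$ we have $\beta=O(\delta)$ for small $\eta$.

Take $\tau$ from Lemma 2(c). Choose $s\in(0,1/4)$ with $\int_{1-4s}^1Q^2\le\tau/4$, and put $I=[s,1-s]$ and $\sigma=Q(s)/2$. Let $\kappa_r$ be the largest change of $Q$ between points of $I$ at distance at most $2/r$. Choose an integer $r$ with

$$\kappa_r^2\le\tau/2,\qquad Q(1-s)\,\kappa_r\le\delta^2\sigma^2. \tag{8}$$

Obtain $\omega'$ from $\omega$ by redrawing $\omega_j$ uniformly from $(0,1)$ for each $j\in S$. Then $W$ and $W'$ are conditionally independent and identically distributed given $S$, so

$$\beta k=\tfrac12\mathbb E\|F-F'\|_w^2=\mathbb E\,w(W\setminus W').$$

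Mark the sources in $R=\{j:\omega_j\in I,\ \omega'_j\in I\}$. An active source is unmarked with probability at most $4s$. Since $Q$ is nondecreasing on $(0,1)$,

$$\mathbb E\sum_{j\notin R}a_j^2=\mathbb E\sum_{j\notin R}(a'_j)^2\le\tau k/4. \tag{9}$$

Cut $I$ into $r$ equal intervals, and for $j\in R$ let $\lambda_j$ name the one containing $\omega_j$. Using an independent seed $Z$, draw $(\mathbf a^\circ,\mathbf b^\circ)$ from the conditional law of $(\mathbf a,\mathbf b)$ given $(R,\lambda)$. This is a copy, and we take $P=W^\circ$. By (8) and (9), $\mathbb E\|\mathbf a-\mathbf a^\circ\|_2^2\le\kappa_r^2k+\tau k/2\le\tau k$. Hence $\mathbb E\,w(W\setminus P)=O(\delta k)$.

We now move the marked amplitudes from $\omega$ to $\omega'$ through copies. Let $T(v)=s+2(1-2s)\operatorname{dist}(v,\mathbb Z)$. Given $R$ and the unmarked coordinates, the marked pairs $(\omega_j,\omega'_j)$ are independent and uniform on $I^2$. We may therefore realize them as $(T(v_j),T(v_j+x_j))$, with all $v_j,x_j$ independent and uniform on $[0,1]$. For $t=0,\dots,r$ put

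$$\omega^t_j=T(v_j+tx_j/r)\quad(j\in R),\qquad \omega^t_j=\omega_j\quad(j\notin R).$$

Each $\omega^t$ has the law of $\omega$. We take $(\mathbf a^0,\mathbf b^0)=(\mathbf a,\mathbf b)$.

The periodic function $G=Q\circ T$ has variation at most $2Q(1-s)$ over a period, and $T$ is 2-Lipschitz. So for $0\le h\le1/r$,

$$\int_0^1|G(v+h)-G(v)|^2dv\le\kappa_r\int_0^1|G(v+h)-G(v)|\,dv\le\frac{2Q(1-s)\kappa_r}{r}.$$

It follows that $\sum_t\mathbb E\|\mathbf a^{t+1}-\mathbf a^t\|_2^2\le2\delta^2\sigma^2k$. Every marked amplitude exceeds $\sigma$ at every time, so the first term of (7) vanishes. Summing (7) over the steps gives

$$\sum_{t<r}\mathbb E\,w\big((P\cap W^t)\setminus W^{t+1}\big)=O(\delta k+r\Delta k/\delta),$$

which is $O(\delta k)$ for small $\eta$. Finally, $\mathbf a^r$ and $\mathbf a'$ agree on $R$, so (9) and Lemma 2(c) give $\mathbb E\,w(W^r\setminus W')=O(\delta k)$. The claim follows because

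$$W\setminus W'\subseteq(W\setminus P)\cup\bigcup_{t<r}\big((P\cap W^t)\setminus W^{t+1}\big)\cup(W^r\setminus W').$$

**Step 2: the active set has degree nearly one.** Let $\xi=\mathbb 1(\mathbf a)$ and $t_j=p_j(1-p_j)$. Expand $g$ in the orthonormal basis $\prod_{j\in J}(\xi_j-p_j)/\sqrt{t_j}$, $J\subseteq[m]$, with coefficients $\hat g(J)\in\mathbb R^{m'}$ (see [17]). Put

$$\nu_i=\sum_{|J|=i}\|\hat g(J)\|_w^2,\qquad \Phi(\rho)=\sum_i\nu_i\rho^i.$$

Suppose two copies are coupled so that the pairs $(\xi_j^*,\xi_j^{**})$ are independent over $j$, with correlation coefficients $\rho_j$. Replacing $F$ by $g$ with the Cauchy–Schwarz inequality, and then using orthogonality, gives

$$\mathbb E\,w(W^*\cap W^{**})=\sum_J\|\hat g(J)\|_w^2\prod_{j\in J}\rho_j+O(\sqrt\beta\,k). \tag{10}$$

Fix $\delta\in(0,1/2]$ and its $\tau$, and choose the other parameters afresh. Take $s\in(0,1/4)$ with $Q(2s)^2\le\tau$, put $\rho=1-2s$ and $\sigma=Q(s)/2$, and take $\gamma\in(0,s)$ with $Q(\gamma)\le\delta\sigma$. By Step 1, applied with $(\delta\gamma)^2$ in place of $\delta$, we may assume $\sqrt\beta=O(\delta\gamma)$. We may also assume $\Delta\le\delta^2\gamma$.

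First we bound $\Phi(\rho)$ from below. In coordinate $j$, exchange the intervals $(0,s_j)$ and $(1,1+s_j)$ by translation, where $s_j=2s(1-p_j)$. This preserves the law of $\omega$. It changes $\mathbf a$ by at most $4sQ(2s)^2k\le\tau k$ in mean square, and its correlations are $1-s_j/(1-p_j)=\rho$. Lemma 2 and (10) give

$$\Phi(\rho)\ge K-O(\delta k). \tag{11}$$

Next we bound the derivative from above. Let $(\mathbf a^*,\mathbf b^*)=(\mathbf a,\mathbf b)$, and obtain $\mathbf a^{**}$ by exchanging $(0,\gamma)$ and $(1,1+\gamma)$ in every coordinate. Then $\mathbb E\|\mathbf a^*-\mathbf a^{**}\|_2^2\le2\gamma\delta^2\sigma^2k$. Mark

$$R=\{j:\omega_j\in(0,\gamma)\cup(s,1)\},$$

with the trivial labelling. Draw $(\mathbf a^\circ,\mathbf b^\circ)$ from the conditional law of $(\mathbf a,\mathbf b)$ given $R$, using an independent seed, and put $P=W^\circ$. The marked sources of amplitude at most $\sigma$ are those with $\omega_j<\gamma$, and their mean weight is $\gamma K$. Lemma 1 gives

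$$\mathbb E\,w(W^\circ\cap W^*)-\mathbb E\,w(W^\circ\cap W^{**})\le\gamma K+O(\delta\gamma k). \tag{12}$$

Both terms on the left are of the form (10). With $\alpha_j=\Pr(j\in S\mid j\notin R)\le p_j$, we have

$$\Pr(j\in S^\circ\mid j\in S^*)=1-s+\gamma+(s-\gamma)\alpha_j,\qquad \Pr(j\in S^\circ\mid j\in S^{**})=1-s+s\alpha_j.$$

The corresponding correlations therefore satisfy

$$\rho_j^*-\rho_j^{**}=\gamma\,\frac{1-\alpha_j}{1-p_j}\ge\gamma,\qquad \rho_j^{**}\ge\frac{1-s-p_j}{1-p_j}\ge\rho.$$

Hence $\prod_{j\in J}\rho_j^*-\prod_{j\in J}\rho_j^{**}\ge\gamma|J|\rho^{|J|-1}$. Substituting in (12) and dividing by $\gamma$ yields

$$\Phi'(\rho)\le K+O(\delta k). \tag{13}$$

By Lemma 2(b), $\nu_0=O(\Delta k)$. Combining this with (11) and (13),

$$\nu_1\ge\sum_{i\ge1}(2-i)\nu_i\rho^i=2(\Phi(\rho)-\nu_0)-\rho\,\Phi'(\rho)\ge K-O(\delta k). \tag{14}$$

**Step 3: rounding.** Put $f_u=\Pr(u\in W)$. The degree-one part of $F_u$ is

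$$h_u=\sum_jv_{uj}(\xi_j-p_j),\qquad v_{uj}=\Pr(u\in W\mid j\in S)-\Pr(u\in W\mid j\notin S).$$

Let $z_u=\mathbb Eh_u^2=\mathbb EF_uh_u=\sum_jt_jv_{uj}^2$. Then $f_u-z_u=\mathbb E(F_u-h_u)^2\ge0$. Since $\sum_uw_uz_u=\nu_1$ and $w_u\ge1$, (14) gives

$$\sum_u(f_u-z_u)=O(\delta k). \tag{15}$$

As $F_u\in\{0,1\}$, we have $4F_uh_u\le3F_u+h_u^4$. Independence gives $\mathbb Eh_u^4\le\sum_jt_jv_{uj}^4+3z_u^2$. Together these imply

$$\sum_jt_jv_{uj}^2(1-v_{uj}^2)\le3(f_u-z_u)+3f_u^2. \tag{16}$$

Set $\Gamma_{uj}=1$ if $v_{uj}>1/2$, and $\Gamma_{uj}=0$ otherwise. If $v_{uj}\ge-1/2$, then $(v_{uj}-\Gamma_{uj})^2\le\frac43v_{uj}^2(1-v_{uj}^2)$. If some $v_{uj}<-1/2$, then $f_u>1/4$, because $v_{uj}\ge-2f_u$. The terms $t_jv_{uj}^2$ of this kind thus total at most $z_u\le4f_u^2$. By (15), (16) and Lemma 2(b),

$$\sum_{u,j}t_j(v_{uj}-\Gamma_{uj})^2=O(\delta k).$$

Let $X=\Gamma\xi$. Since $p_j\Gamma_{uj}\le8t_jv_{uj}^2$, we have $\mathbb EX_u\le8f_u$. Therefore

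$$\sum_u\mathbb E(X_u-h_u)^2=\sum_{u,j}t_j(v_{uj}-\Gamma_{uj})^2+\sum_u(\mathbb EX_u)^2=O(\delta k).$$

Together with (15), and because $F-X$ has integer entries, this gives

$$\mathbb E\|F-X\|_1\le\mathbb E\|F-X\|_2^2=O(\delta k). \tag{17}$$

**Step 4: the weight of an address.** Regard the column $\Gamma_j$ as a set of units, and put $\Gamma(V)=\bigcup_{j\in V}\Gamma_j$. By (17) and Lemma 2(a),

$$\sum_jp_j\big(w(\Gamma_j)-\ell_j\big)=O(\delta k). \tag{18}$$

Let $J=\{j:w(\Gamma_j)<\ell_j\}$, and let $D$ be the symmetric difference of $W$ and $\Gamma(S)$. By (17), $\mathbb E\,w(D)=O(\delta k)$. The sets $S\setminus J$, $\Gamma(S\cap J)$ and $D$ determine $W$. Using independence, (6) and Lemma 2(a),

$$\sum_{j\in J}p_j\ell_j\le H(S\cap J\mid S\setminus J)\le H(\Gamma(S\cap J))+H(D)+H(S\mid W)\le\sum_{j\in J}p_jw(\Gamma_j)+O(\delta k).$$

So the negative terms in (18) total $O(\delta k)$, and hence $\sum_jp_j|w(\Gamma_j)-\ell_j|=O(\delta k)$. Taking $\delta=\varepsilon/L^C$ for a large absolute constant $C$ proves (4) and (5). $\square$

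The hypotheses on the learner are two expectations, so they can be verified on a sample.

**Corollary 1.** *Let $\mu,L,\varepsilon,\eta,p,\mathbf a,\mathbf y$ be as in Theorem 1. Let $\mathcal F$ be a finite family of triples $(e,d,q)$, where $e$ and $d$ are $L$-Lipschitz, $e$ is nonnegative and $q$ satisfies (3). Suppose that $\|d(e(\mathbf y))-\mathbf y\|_2^2\le Bk$ and $\|e(\mathbf y)\|_q\le B\mathcal H$ almost surely for each triple. Draw $N\ge2B^2\eta^{-2}\log(2|\mathcal F|/\zeta)$ independent samples of $\mathbf y$. With probability at least $1-\zeta$, every triple with empirical squared error at most $\eta k/2$ and empirical length at most $(1+\eta/2)\mathcal H$ satisfies (4) and (5), with $\mathbf b=e(\mathbf y)$ and some $\Gamma$.*

*Proof.* Divide the two losses by $k$ and by $\mathcal H$. By Hoeffding's inequality, each of the $2|\mathcal F|$ means exceeds its empirical value by more than $\eta/2$ with probability at most $\exp(-N\eta^2/2B^2)$. Take a union bound and apply Theorem 1. $\square$

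For networks specified by polynomially many bits, this is a polynomial number of samples.

## III. DIFFERENT CODING DIMENSIONS

In this section all sources have rate $k/m$, and codes are judged by ordinary sparsity. For a coding dimension $m'>k$, put

$$c=\frac{\log(m/k)}{\log(m'/k)}.$$

Naming an active source takes about $\log(m/k)$ nats, and an active unit supplies about $\log(m'/k)$. Counting therefore allows sparsity as low as $ck$, a bound that varies continuously with $m'$. Stable codes can approach it only at isolated points.

**Corollary 2.** *Given a graded $\mu$, $L\ge2$ and $\varepsilon\in(0,1)$, there is $\eta>0$ with the following property. Suppose that $\log(m/k)\ge1/\eta$ and $1/L\le c\le L$, that $\mathbf a$ and $\mathbf b$ are $(L,\eta)$-codes for the same data, and that $\mathbb E\|\mathbf b\|_0\le(1+\eta)ck$. Then (4) holds for a matrix $\Gamma$ with*

$$\frac1m\sum_j\big|\,|\Gamma_j|-c\,\big|\le\varepsilon. \tag{19}$$

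*In particular, $c$ is within $\varepsilon$ of an integer.*

*Proof.* Take $q_u=k/m'$ and $p=\max(k/m,k/m')$. Then (3) holds and $\log(1/p)\ge\log(m/k)/L$, so Theorem 1 applies once its $\eta$ is divided by $L$. Dividing (5) by $k\log(m'/k)\ge k\log(1/p)$ gives (19). $\square$

For example, $m'=k(m/k)^{2/3}$ units have enough patterns of size about $3k/2$ to name the supports of $\mathbf a$. Yet no family of codes with bounded distortion and vanishing error approaches that sparsity as $k/m\to0$. At $c=1$ we recover the permutation of [4].

**Corollary 3.** *In Corollary 2, suppose also that $m'=m$ and that no unit is active with probability greater than $3k/(2m)$. Then some permutation matrix $\Pi$ satisfies $\mathbb E\|\mathbb 1(\mathbf b)-\Pi\,\mathbb 1(\mathbf a)\|_1\le36\varepsilon k$.*

*Proof.* Replace each address whose size is not one by an arbitrary singleton. This changes at most $3\big||\Gamma_j|-1\big|$ entries of column $j$, so by (19) the error in (4) is now at most $4\varepsilon k$. A unit shared by $i\ge2$ sources contributes at least $(i-3/2)k/m\ge ik/(4m)$ to that error. Hence at most $16\varepsilon m$ sources share a unit. Reassigning them to complete a permutation adds at most $32\varepsilon k$. $\square$

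The next theorem shows that every positive integer occurs, and that the condition on $\mu$ is the right one. In both parts the data are simply $\mathbf y=\mathbf a$.

**Theorem 2.**

(a) *Fix any $\mu$, an integer $c_0\ge1$ and $\eta\in(0,1)$. If $k\ge1$ and $m/k$ is large enough, there is a $(\sqrt{c_0},\eta)$-code with $|c-c_0|\le\eta$ and $\mathbb E\|\mathbf b\|_0\le(1+\eta)ck$.*

(b) *Suppose $\mu$ has bounded support and is not graded. There are $L$ and $\varepsilon_0>0$, depending only on $\mu$, such that whenever $2\le k\le m/4$ there is an $(L,0)$-code $\mathbf b$ with the same law as $\mathbf a$ and $\mathbb E\|\mathbb 1(\mathbf b)-\Gamma\,\mathbb 1(\mathbf a)\|_1\ge\varepsilon_0k$ for every $\Gamma\in\{0,1\}^{m\times m}$.*

Thus, among amplitude laws of bounded support, Theorem 1 holds exactly for the graded ones. The proof is in Appendix B.

## IV. DISCUSSION

Theorem 1 gives a setting in which efficient coding by itself makes units interpretable. Nothing in the hypotheses asks a unit to keep its meaning from one input to the next. It does so because a stable code can change a meaning only by passing through inputs on which it is inaccurate or keeps a redundant unit active.

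The result also separates two kinds of sparse data. When sources can fade continuously to zero, efficient stable codes must follow them individually. When amplitudes are bounded and have a gap, as for binary sources, an exact and equally sparse code can scramble their identities.

Several questions remain. We do not know whether the requirement $p\le e^{-1/\eta}$ can be made polynomial in $\eta$, or whether independence can be relaxed. The theorem says nothing about codes whose length exceeds $\mathcal H$ by a large factor, and it describes good codes without providing an algorithm to find one.

## APPENDIX A
## ENTROPY OF SUPPORTS

Here we prove Lemmas 1 and 2, starting from two auxiliary lemmas. Composing the decoder of each code with the encoder of the other gives $L^2$-Lipschitz maps $\phi,\psi$ with

$$\mathbb E\|\mathbf b-\phi(\mathbf a)\|_2^2=O(\eta k),\qquad \mathbb E\|\mathbf a-\psi(\mathbf b)\|_2^2=O(\eta k). \tag{20}$$

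In particular $\mathbb E\|\mathbf b-\phi(0)\|_2^2=O(k)$, and any two copies satisfy

$$\mathbb E\|\mathbf b^*-\mathbf b^{**}\|_2^2=O\big(\mathbb E\|\mathbf a^*-\mathbf a^{**}\|_2^2+\eta k\big). \tag{21}$$

The random sets below may depend on randomness beyond $(\mathbf a,\mathbf b)$. We write $\mathbf b_U$ for the restriction of $\mathbf b$ to $U$.

**Lemma 3.** *For random sets $U\subseteq W$ and $V\subseteq S$, and $\sigma\ge\eta^{1/8}$,*

$$H(V\mid W\setminus U)\le\mathbb E\,\ell\big(\{j\in V:a_j\le\sigma\}\big)+O\big(\sigma^{-2}\,\mathbb E\|\mathbf b_U\|_2^2+\Delta k\big).$$

*Proof.* We quantize the units outside $U$ and decode. For $u\in W\setminus U$, let $x_u=b_u-\phi_u(0)$, let $i_u$ be $x_u/\sqrt\eta$ rounded toward zero, and put $\tilde b_u=\phi_u(0)+\sqrt\eta\,i_u$. Put $\tilde b_u=0$ for all other $u$.

The numbers $1/(4(1+i^2))$, $i\in\mathbb Z$, sum to less than one, and $\log(1+i_u^2)\le\log(1/\eta)+x_u^2$. So Gibbs' inequality gives

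$$H(\tilde{\mathbf b}\mid W\setminus U)\le\eta\big(\mathbb E|W|\log(4/\eta)+\mathbb E\|\mathbf b-\phi(0)\|_2^2\big)=O(\Delta k).$$

Let $\hat{\mathbf a}=\psi(\tilde{\mathbf b})$. Since $\|\mathbf b-\tilde{\mathbf b}\|_2^2\le\|\mathbf b_U\|_2^2+\eta|W|$, (20) gives $\mathbb E\|\hat{\mathbf a}-\mathbf a\|_2^2=O(\mathbb E\|\mathbf b_U\|_2^2+\eta k)$. Hence the set $B=\{j:|\hat a_j-a_j|\ge\sigma/2\}$ satisfies

$$\mathbb E|B|=O\big(\sigma^{-2}\,\mathbb E\|\mathbf b_U\|_2^2+\Delta k\big).$$

The set $\hat S=\{j:\hat a_j>\sigma/2\}$ is determined by $\tilde{\mathbf b}$ and is contained in $S\cup B$. Thus $H(V\cap\hat S\mid\tilde{\mathbf b})\le\eta(k+\mathbb E|B|)$. Also $V\setminus\hat S\subseteq\{j\in V:a_j\le\sigma\}\cup B$, so by (6),

$$H(V\setminus\hat S)\le\mathbb E\,\ell\big(\{j\in V:a_j\le\sigma\}\big)+L\,\mathbb E|B|+\eta k.$$

Adding the three entropy bounds proves the lemma. $\square$

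Taking $U=\emptyset$, $V=S$ and $\sigma=\eta^{1/8}$ gives $H(S\mid W)=O(\Delta k)$. The next lemma says that every part of the active set carries its full weight in information.

**Lemma 4.** *If $U\subseteq W$ is a random set and $Z$ is independent of $S$, then*

$$\mathbb E\,w(U)\le H(S\mid W\setminus U,Z)+O(\Delta k)\le H(U\mid W\setminus U,Z)+O(\Delta k).$$

*Proof.* By (6), $H(W\setminus U)\le K-\mathbb E\,w(U)+O(\eta k)$ and $K\le H(S)$. Moreover,

$$H(S)=H(S\mid Z)\le H(W\setminus U)+H(S\mid W\setminus U,Z).$$

This gives the first inequality. The second follows from $H(S\mid W\setminus U,Z)\le H(U\mid W\setminus U,Z)+H(S\mid W)$. $\square$

*Proof of Lemma 2.* (a) We have shown $H(S\mid W)=O(\Delta k)$. Hence $K\le H(S)\le H(W)+O(\Delta k)\le\mathbb E\,w(W)+O(\Delta k)$. The matching upper bound on $\mathbb E\,w(W)$ is our hypothesis.

(b) Let $Y$ be the set of units that are active with probability greater than $\sqrt\eta$. Then $|Y|\le2Lk/\sqrt\eta$, so $H(W\cap Y)\le\eta|Y|=O(\Delta k)$. Lemma 4 with $U=W\cap Y$ gives $\sum_{u\in Y}\Pr(u\in W)=O(\Delta k)$. The other units contribute at most $\sqrt\eta\,\mathbb E|W|$ to the sum of squares.

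(c) Choose $\theta\in(0,\delta]$ with $\mu((0,\sqrt\theta])\le\delta$, and put $\tau=\delta\theta^2$. Let $U=\{u:0<b_u\le\theta\}$. For small $\eta$ we may apply Lemma 3 with $V=S$ and $\sigma=\sqrt\theta$. Together with Lemma 4 it gives

$$\mathbb E\,w(U)\le\delta K+O(\theta\,\mathbb E|W|+\Delta k)=O(\delta k).$$

A unit of $W^*\setminus W^{**}$ has either $0<b_u^*\le\theta$ or $|b_u^*-b_u^{**}|>\theta$. By (21), units of the second kind have mean weight $O((\tau+\eta)k/\theta^2)$, which is $O(\delta k)$ once $\eta\le\tau$. $\square$

*Proof of Lemma 1 (Main Lemma).* For $\theta>0$, let $U=\{u\in P:0<b_u^*\le\theta\}$ be the set of faint units in the pool. Given $Z$, we can specify $U$ by giving $R$, then $\lambda$, then a subset of $P$. The last two items have conditional entropy at most $\eta k\log(1/\eta)+2L\eta k=O(\Delta k)$. Lemma 4, and then Lemma 3 with $V=R$, give

$$\begin{aligned}\mathbb E\,w(U)&\le H(R\mid W^*\setminus U)+O(\Delta k)\\&\le\mathbb E\,\ell\big(\{j\in R:a_j^*\le\sigma\}\big)+L^{C}\theta^2\sigma^{-2}\,\mathbb E|U|+O(\Delta k)\end{aligned}$$

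for an absolute constant $C$. Choose $\theta^2=\delta\sigma^2/L^C$. Since $|U|\le w(U)$ and $1/(1-\delta)\le1+2\delta$, we may move the middle term to the left and obtain

$$\mathbb E\,w(U)\le(1+2\delta)\,\mathbb E\,\ell\big(\{j\in R:a_j^*\le\sigma\}\big)+O(\Delta k).$$

Every unit of $(P\cap W^*)\setminus W^{**}$ outside $U$ has $|b_u^*-b_u^{**}|>\theta$. These units have mean weight at most $L\theta^{-2}\,\mathbb E\|\mathbf b^*-\mathbf b^{**}\|_2^2$. Now (7) follows from (21) and $\eta/\sigma^2\le\Delta$. $\square$

## APPENDIX B
## DIFFERENT CODING DIMENSIONS

Here we prove Theorem 2. We write $p=k/m$. We use Kirszbraun's theorem, which states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.

*Proof of (a).* Put $\gamma=\eta/c_0$ and $r=\lfloor(\gamma/p)^{1/c_0}\rfloor$. Divide the sources into blocks of size $r^{c_0}\le m$, the last possibly smaller. Name the sources in a block by distinct strings $(j_1,\dots,j_{c_0})\in[r]^{c_0}$. Give each block $c_0r$ units, indexed by $[c_0]\times[r]$. If a block has exactly one active source, copy its amplitude to the units $(1,j_1),\dots,(c_0,j_{c_0})$. Otherwise leave the units of that block at zero. Then $\mathbb E\|\mathbf b\|_0\le c_0k$.

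On nonnegative block vectors with at most one nonzero entry, this map multiplies distances by a factor between $1$ and $\sqrt{c_0}$. Extend it and its inverse, block by block, to obtain $e$ and $d$. Both fix the origin. Errors arise only in blocks with two or more active sources, and a given active source shares its block with another with probability at most $\gamma$. So both errors in (1) are at most $c_0\gamma k=\eta k$.

Finally, $m'=c_0r\lceil m/r^{c_0}\rceil$, so $m'/k$ equals $p^{-1/c_0}$ up to a factor bounded in terms of $c_0$ and $\eta$. Hence $c\to c_0$ as $p\to0$. $\square$

*Proof of (b).* The compact set $\Omega=\{0\}\cup\operatorname{supp}\mu\subseteq[0,M]$ is disconnected, so it has a gap of some length $g>0$. Call an entry *high* if it lies above the gap, and let $h>0$ be the $\mu$-probability of being high.

Let $r=\lfloor1/p\rfloor$. Form $\lfloor m/2r\rfloor$ disjoint pairs of blocks of size $r$, and index each block by $\mathbb Z/r\mathbb Z$. Define $\Theta:\Omega^m\to\Omega^m$ on each pair as follows. If the first block has exactly one high entry, at $i$, and the second has exactly one, at $j$, exchange entries $j$ and $i+j$ of the second block. Leave everything else unchanged. This is a bijection that acts by a coordinate permutation on each pattern of high entries, so $\mathbf b=\Theta(\mathbf a)$ has the law of $\mathbf a$.

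Consider two vectors on one pair of blocks. If they have the same high entries, $\Theta$ preserves their distance. Otherwise they are at least $g$ apart, and $\Theta$ moves each by at most $\sqrt2M$. The same holds for $\Theta^{-1}$. Both maps are therefore $L$-Lipschitz with $L=1+3M/g$, and their extensions show that $\mathbf b$ is an $(L,0)$-code.

Fix $\Gamma$ and a unit $u$ in a second block, and put $X=\Gamma\,\mathbb 1(\mathbf a)$. If row $u$ of $\Gamma$ has at least two ones, then

$$\Pr(X_u\ge1,\ b_u=0)\ge(2p-p^2)-p\ge p/2.$$

Otherwise, at least $r-1$ of the $r$ pairs $(i,j)$ with $i+j=u$ avoid the support of that row. For each such pair, consider the event that these two sources are high, while all other sources in the two blocks and in the support of the row are zero. These events are disjoint, and on each we have $b_u>0$ and $X_u=0$. Since $p\le1/4$, their total probability is at least

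$$(r-1)(ph)^2(1-p)^{2r}\ge ph^2/20.$$

At least $m/4$ units lie in second blocks, so we may take $\varepsilon_0=h^2/80$. $\square$

## APPENDIX C
## CALCULATING $\eta$

For the uniform, exponential and half-normal laws there is a constant $C_\mu$ with

$$Q(x)\ge x/C_\mu,\qquad Q'(x)\le C_\mu/(1-x)\qquad(0<x<1).$$

Consequently $\mu((0,t])\le C_\mu t$, $Q(x)\le C_\mu\log\frac1{1-x}$, $\kappa_r\le2C_\mu/(sr)$ and $\Delta\le(1+C_\mu)\eta^{1/8}$. So each of $\theta,\tau,s,\sigma,\gamma$ and $1/r$ can be chosen to be at least a fixed power of the corresponding $\delta$.

The proof asks the following of $\eta$:

- Lemma 2(c) needs $\eta\le\min(\theta^4,\tau)$ and $\Delta\le\delta$.
- Step 1 needs $\eta\le\min(1/r,\sigma^8)$ and $\Delta\le\delta^2/r$.
- Step 2 needs $\eta\le\sigma^8$, $\Delta\le\delta^2\gamma$, and one use of Step 1 with $(\delta\gamma)^2$ in place of $\delta$.

All of these hold when $\eta$ is a large enough fixed power of $\delta$. This proves the last assertion of Theorem 1.

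Some polynomial dependence on $L$ is unavoidable. Let $\mu$ be uniform on $[0,1]$, let $0<g\le1/2$, and obtain $\bar{\mathbf a}$ from $\mathbf a$ by setting the entries below $g$ to zero. Then $\mathbb E\|\mathbf a-\bar{\mathbf a}\|_2^2=g^3k/3$. With $\Theta$ as in Appendix B for $\Omega=\{0\}\cup[g,1]$, the vector $\Theta(\bar{\mathbf a})$ is a $(1+3/g,\,6g)$-code for $\mathbf a$ of mean sparsity at most $k$. The estimate there, with $h=1-g$, shows that the left side of (4) is at least $k/320$ for every $\Gamma$. So for $\varepsilon<1/320$ and $L\ge7$, Theorem 1 requires $\eta<18/(L-1)$.
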